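# Which Norms Admit Private, Proper, Dimension-Free Learning of Halfspaces?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bun, Carmosino, and Sorrell use boosting to learn Euclidean large-margin halfspaces. Their learner is proper, satisfies concentrated differential privacy, and has sample complexity independent of the dimension. We determine exactly which norms admit a learner with these three properties: those that embed linearly into $L_p$ for some $1<p\le 2$. Equivalently, these are the reflexive subspaces of $L_1$.

For such norms we give a noise-tolerant boosting algorithm, whose dependence on the margin and the privacy parameter is optimal for $\ell_p$. Conversely, we extract an embedding from any private learner, even one that barely beats random guessing and outputs a Boolean combination of several halfspaces. For $\ell_p^d$ with $2<p<\infty$, we find that proper learning takes $\Theta(\log d)$ examples under pure privacy and $\Theta(\sqrt{\log d})$ under concentrated privacy. Approximate privacy can remove this dependence on $d$, but we show that it has a geometric obstruction of its own.

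## 1 Introduction

### 1.1 Margins, Norms, and Differential Privacy

A margin assumption lets a learner ignore the dimension of its data. Suppose that examples lie in the unit ball of a normed space, and that some linear functional of norm one separates the two classes with margin $\tau$. Without privacy, the sample complexity is dimension-free exactly when the norm has nontrivial Rademacher type (Mendelson and Schechtman, 2004; see also Ashlagi et al., 2026). This covers $\ell_p$ for every $1<p<\infty$.

With privacy, the known dimension-free learners are Euclidean. Nguyen, Ullman, and Zakynthinou (2020) gave the first, using Johnson–Lindenstrauss projections. Bassily, Mohri, and Suresh (2022) and Wang, Zhu, and Wang (2025) extended that approach to kernels and to data that is not separable. Outside Euclidean space, the bounds we know involve the dimension $d$. For $\ell_p^d$, combining the sparsification theorem of Andoni, Błasiok, and Filtser (2023) with the exponential mechanism costs a factor of $\log d$. The private Winnow of Bun and Fang (2026) handles $\ell_\infty^d$, where dependence on $d$ is needed even without privacy.

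Bun, Carmosino, and Sorrell (2020) took a route that avoids dimension reduction. They boost a weak learner that adds Gaussian noise to a weighted centroid. The weak hypotheses are linear, so the result is *proper*: it is a single halfspace, whereas the booster of Dwork, Rothblum, and Vadhan (2010) would return a majority of halfspaces. Their learner also satisfies zero-concentrated differential privacy (zCDP).

The noise in their hypothesis has norm growing with $\sqrt d$, yet it barely affects any one example. A large norm is unavoidable, since a private learner whose output retains a normalized margin must pay for the dimension (Ghazi et al., 2021). Their algorithm thus seems to need only a supply of random functionals that are harmless on typical examples. This suggests our question.

> *For which norms can large-margin halfspaces be learned properly, under zCDP, from a number of examples that does not depend on the dimension?*

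### 1.2 Our Contributions

**A Characterization.** We say that a Banach space $X$ has a *dimension-free* learner of some kind if one sample size suffices for all of its finite-dimensional subspaces. The algorithm may depend on the subspace. A hypothesis has *width* $k$ if it is a Boolean function of $k$ affine halfspaces.

**Theorem 1 (Characterization).** *For a real Banach space $X$, the following are equivalent.*

1. *$X$ is isomorphic to a subspace of an $L_p$ space for some $1<p\le2$.*
2. *For all $\tau,\alpha,\varepsilon\in(0,1)$, $X$ has a dimension-free, proper, $\varepsilon$-DP learner for margin $\tau$ with error $\alpha$.*
3. *For all $\tau,\alpha,\rho\in(0,1)$, $X$ has a dimension-free, proper, $\rho$-zCDP learner for margin $\tau$ with error $\alpha$.*
4. *For some $\tau\in(0,1)$, some $\alpha<1/2$, and some finite $\rho$ and $k$, $X$ has a dimension-free $\rho$-zCDP learner of width $k$ for margin $\tau$ with error $\alpha$.*

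By a theorem of Rosenthal (1973), the spaces in (1) are the reflexive subspaces of $L_1$ spaces, up to isomorphism.

The closest precedent we know is due to Andoni, Krauthgamer, and Razenshteyn (2015), who show that a norm has constant-size distance sketches exactly when it embeds into $L_{1-\eta}$. They pass through communication complexity and uniform embeddings. We instead read a linear embedding directly off the learner's output distribution.

**Private Boosting with Heavy-Tailed Hypotheses.** For the positive direction, our weak learner draws a $p$-stable random functional and privately chooses its sign. When $p<2$, these hypotheses have infinite variance. We therefore use a boosting analysis that allows unbounded predictions, and we give each example its own privacy budget. Throughout, $q=p/(p-1)$.

**Theorem 2 (Informal, Subspaces of $L_p$).** *If a norm embeds into $L_p$ with distortion $K$, where $1<p\le2$, then*
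$$n=O_p\!\left(\frac1\varepsilon\Big(\frac{K}{\alpha\tau}\Big)^{q}\right)$$
*examples suffice for proper learning under $\varepsilon$-DP or $(\varepsilon^2/2)$-zCDP. Both learners tolerate adversarial corruption of an $\Omega(\alpha\tau)$ fraction of the sample. For $\ell_p^d$, the zCDP learner is efficient, and the dependence on $\tau$ and $\varepsilon$ is optimal.*

We do not optimize the dependence on $\alpha$. At $p=2$, the bound of Nguyen et al. is better in that parameter.

**Application: Norms That Do Not Embed.** Our converse is quantitative, and it is tight for $\ell_p$.

**Theorem 3 (Informal, $\ell_p$ for $p>2$).** *At fixed margin, error, and privacy level, properly learning halfspaces in $\ell_p^d$ for $2<p<\infty$ takes $\Theta(\log d)$ examples under pure DP, $\Theta(\sqrt{\log d})$ under zCDP, and $\Theta(\min\{\log d,\log(1/\delta)\})$ under approximate DP.*

So approximate privacy admits strictly more norms. We do not characterize those norms, but we prove a necessary condition for them (Theorem 13). It rules out some uniformly convex spaces, including the Schatten classes with $1<p<2$.

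## 2 Preliminaries

### 2.1 Norms & Stable Distributions

We write $E$ for a finite-dimensional real normed space, $B_E$ for its unit ball, and $E^*$ for its dual. An *embedding into $L_p$ with distortion $K$* is a linear map $J$ into an $L_p$ space with $\|x\|/K\le\|Jx\|_p\le\|x\|$. Let $c_p(E)$ be the infimum of such $K$.

A space has *type $p$* with constant $C_E$ if
$$\mathbb E\Big\|\sum_j\chi_jx_j\Big\|^p\le C_E^p\sum_j\|x_j\|^p$$
for all finite sequences $(x_j)$, where the $\chi_j$ are independent uniform signs. We use two classical facts about a Banach space $X$.

- **Type or $\ell_1$** (Pisier, 1973). Suppose $X$ has no type $p\in(1,2]$. Then for every $m$ and every $\tau<1$, there are unit vectors $x_1,\dots,x_m\in X$ with $\|\sum_j a_jx_j\|\ge\tau\sum_j|a_j|$ for all $a\in\mathbb R^m$.
- **Local to global** (Bretagnolle et al., 1966; Lindenstrauss and Pełczyński, 1968). Let $1\le r<\infty$. If $c_r(E)$ is bounded over all finite-dimensional $E\subseteq X$, then $X$ is isomorphic to a subspace of an $L_r$ space.

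For $1<p\le2$, a *$p$-stable* variable $\theta$ has characteristic function $e^{-|t|^p}$. The following properties are standard (Samorodnitsky and Taqqu, 1994).

- Independent copies satisfy $\sum_ja_j\theta_j\sim\|a\|_p\,\theta$.
- The density of $\theta$ is at most $1$, and $\mathbb E|\theta|=\frac2\pi\Gamma(1-\frac1p)\ge1$.
- There is a constant $a_p$ with $\Pr[|\theta|>t]\le a_pt^{-p}$ for all $t>0$.
- For every linear $J:E\to L_p$, there is a random $\nu\in E^*$ with $\nu(x)\sim\|Jx\|_p\,\theta$ for every $x$.

For $\ell_p^d$, the functional $\nu$ simply has independent $p$-stable coordinates, as in the sketches of Indyk (2006).

We measure the size of a prediction by $\omega(t)=\min\{t^2,|t|\}$. There is a constant $A_p\ge1$ such that
$$\mathbb E\,\omega(s\theta)\le A_ps^p\qquad\text{for all }s\ge0.\tag{1}$$
For $p=2$, use $\omega(t)\le t^2$. For $p<2$, the tail bound gives $\mathbb E\,\omega(s\theta)\le a_ps^p\big(\int_0^12t^{1-p}\,dt+\int_1^\infty t^{-p}\,dt\big)$.

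### 2.2 Learning

A distribution $D$ on $B_E\times\{\pm1\}$ has *margin* $\tau$ if some $u\in E^*$ with $\|u\|\le1$ satisfies $yu(x)\ge\tau$ almost surely. A *$(\tau,\alpha)$-learner* receives $n$ independent examples from any such $D$ and returns a classifier with expected error at most $\alpha$. Markov's inequality converts this to the usual PAC guarantee.

A learner is *proper* if it returns some $w\in E^*$, of any norm, to be used as $\operatorname{sgn}w(x)$. It has *width $k$* if it returns $k$ affine halfspaces $\operatorname{sgn}(w_j(x)-c_j)$ together with a Boolean function that combines them. We call the $w_j$ the *linear parts* of the hypothesis.

### 2.3 Privacy

Two samples are neighbors if they differ in one labeled example. An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal A(S)\in G]\le e^\varepsilon\Pr[\mathcal A(S')\in G]+\delta$ for all neighbors $S,S'$ and all events $G$. We write $\varepsilon$-DP when $\delta=0$. The algorithm is *$\rho$-zCDP* if, for every $a>1$, the order-$a$ Rényi divergence between its outputs on neighbors is at most $\rho a$.

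We use the following facts from Bun and Steinke (2016).

- $\varepsilon$-DP implies $(\varepsilon^2/2)$-zCDP.
- Under $\rho$-zCDP, samples that differ in $m$ places give outputs with order-$a$ divergence at most $\rho am^2$.
- Two Gaussians with variance $\sigma^2$ and means $\Delta$ apart have order-$a$ divergence $a\Delta^2/(2\sigma^2)$.
- For two sequential processes, divergence bounds that hold at each step, conditioned on any common history, add.

The next lemma is the dummy-sample argument of Beimel, Nissim, and Stemmer (2013).

**Lemma 4 (A Data-Independent Output Distribution).** *Let $\mathcal A$ take $n$ examples, and let $Q$ be its output distribution on some fixed sample. If $\Pr[\mathcal A(S)\in G]\ge\gamma$ for some $S$, then $Q(G)\ge\beta$, where*
$$\beta=\begin{cases}\gamma e^{-\varepsilon n}-n\delta&\text{if $\mathcal A$ is $(\varepsilon,\delta)$-DP,}\\ \gamma^2e^{-2\rho n^2}&\text{if $\mathcal A$ is $\rho$-zCDP.}\end{cases}$$

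*Proof.* In the first case, applying the definition $n$ times gives $\gamma\le e^{\varepsilon n}(Q(G)+n\delta)$. In the second, the order-$2$ divergence of $\mathcal A(S)$ from $Q$ is at most $2\rho n^2$. Cauchy–Schwarz then gives $\gamma^2\le e^{2\rho n^2}Q(G)$. ∎

We also need a standard lower bound.

**Lemma 5 (Shattering).** *Suppose $x_1,\dots,x_m\in B_E$ satisfy $\|\sum_ja_jx_j\|\ge\tau\sum_j|a_j|$ for all $a$. Then every $(\tau,\frac12-\gamma)$-learner needs $n\ge2\gamma m$. If it is $(\varepsilon^2/2)$-zCDP, it needs $n\ge4\gamma m/\varepsilon$.*

*Proof.* Fix $s\in\{\pm1\}^m$. By Hahn–Banach, some $u$ with $\|u\|\le1$ has $u(x_j)=\tau s_j$ for all $j$. So the uniform distribution on the pairs $(x_j,s_j)$ has margin $\tau$.

Flipping $s_j$ changes $n/m$ examples in expectation. Each changed example moves the output by at most $\Delta$ in statistical distance. Here $\Delta=1$ in general, and $\Delta=\varepsilon/2$ under zCDP by Pinsker's inequality. For uniform $s$, the expected error is therefore at least $\frac12-\frac{n\Delta}{2m}$. ∎

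## 3 Abstract Boosting with Unbounded Hypotheses

### 3.1 Boosting Schema

Fix a distribution $P$ on $B_E\times\{\pm1\}$ and a number of rounds $T$. Round $t$ produces a linear hypothesis $h_t\in E^*$, and we write $w_t=h_1+\dots+h_t$. Examples may be permanently retired. We record this with flags $a_1(x)\ge\dots\ge a_T(x)$ taking values in $\{0,1\}$.

The measure and the centroid at round $t$ are
$$\mu_t(x,y)=a_t(x)\cdot\operatorname{clip}_{[0,1]}\!\Big(\frac tT-yw_{t-1}(x)\Big),\qquad z_t=\mathbb E_P[\mu_t(x,y)\,yx].\tag{2}$$

This combines the clipped linear measure of Impagliazzo (1995) with the moving margin target of Servedio (2003). We do not normalize the measure. Hence, given the hypotheses and the retirement rule, changing one example leaves the weights of all the others unchanged.

### 3.2 Template: Good Centroid Responses ⟹ Good Margin

**Lemma 6 (Boosting Lemma).** *Suppose $P[yu(x)<\tau]\le\eta$ for some $u$ with $\|u\|\le1$, where $\tau\le1$. Then for any hypotheses and flags,*
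$$P\big[yw_T(x)\le\tfrac12\big]\le P[a_T(x)=0]+\frac{16\eta}\tau+8\sum_{t=1}^T\Big(\frac{\|z_t\|}{\tau T}-h_t(z_t)+\mathbb E_P\,\omega(h_t(x))\Big).$$

*Proof.* Let $\phi(v)=\int_0^v\operatorname{clip}_{[0,1]}(s)\,ds$. This function is nonnegative and convex, and $\phi(v)\ge1/8$ for $v\ge1/2$. Since $|\phi'(v+s)-\phi'(v)|\le\min\{|s|,1\}$, we have
$$\phi(v+s)\le\phi(v)+\phi'(v)s+\omega(s).$$

Fix an example. Put $v_t=t/T-yw_t(x)$ and $v_t'=v_{t-1}+1/T$, so that $v_t=v'_t-yh_t(x)$ and $\mu_t=a_t\phi'(v_t')$. Convexity gives $\phi(v_t')\le\phi(v_{t-1})+\phi'(v_t')/T$. Therefore
$$\phi(v_t)-\phi(v_{t-1})\le\phi'(v_t')\Big(\frac1T-yh_t(x)\Big)+\omega(h_t(x)).$$

Multiply by $a_t(x)$ and sum over $t$. Since $\phi(v_0)=0$, the left side telescopes to the potential after the example's last active round. This is at least $a_T(x)\phi(v_T)$. Taking expectations,
$$\frac18P\big[a_T(x)=1,\ yw_T(x)\le\tfrac12\big]\le\sum_t\Big(\frac{\mathbb E_P\mu_t}T-h_t(z_t)+\mathbb E_P\,\omega(h_t(x))\Big).$$

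Finally, $\|z_t\|\ge u(z_t)\ge\tau\,\mathbb E_P\mu_t-2\eta$. Substituting the resulting bound on $\mathbb E_P\mu_t$ proves the lemma. ∎

## 4 Concrete Boosting via Stable Functionals

Suppose $J$ embeds $E$ into $L_p$ with distortion $K$, and let $\nu$ be the associated stable functional. The weak learner draws a fresh scaled copy of $\nu$ and orients it toward the centroid. An example retires once it has spent its budget, in the manner of the individual privacy filters of Feldman and Zrnic (2021).

> **Algorithm 1: `StableBoost`**
>
> **Input:** a sample $S=((x_i,y_i))_{i\le n}$.
>
> **Parameters:** $T=\big\lceil(256A_p/\alpha)^{q-1}(K/\tau)^q\big\rceil$, $\ \lambda=K/(\tau T)$, $\ \sigma=\alpha/(256T)$.
>
> Draw independent copies $\nu_1,\dots,\nu_T$ of $\lambda\nu$, and set $w_0=0$. For $t=1,\dots,T$:
>
> 1. Let $a_t(x)=\mathbf 1\big[\sum_{s<t}\nu_s(x)^2\le1\big]$, and define $\mu_t$ by (2).
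> 2. Let $g_t=\frac1n\sum_i\mu_t(x_i,y_i)\,y_i\operatorname{clip}_{[-1,1]}(\nu_t(x_i))+\mathcal N(0,\sigma^2)$.
> 3. Let $h_t=\operatorname{sgn}(g_t)\,\nu_t$ and $w_t=w_{t-1}+h_t$.
>
> **Output:** $w_T$.

Clipping affects only the choice of signs, so the output is linear. For $\ell_p^d$, the algorithm uses $O(ndT)$ arithmetic operations and draws from one-dimensional distributions.

### 4.1 Privacy Bound

**Lemma 7 (Privacy of `StableBoost`).** *Algorithm 1 is $\rho$-zCDP for $\rho=4/(n\sigma)^2$.*

*Proof.* The functionals $\nu_t$ are independent of the data, so we may fix them. Let $c_t(x)=a_t(x)\min\{|\nu_t(x)|,1\}$. We claim that $\sum_tc_t(x)^2\le2$. Indeed, the rounds before the last active round contribute at most $1$ in total, and the last active round contributes at most $1$.

Fix neighboring samples that differ in $(x,y)$ and $(x',y')$. Conditioned on any common values of $g_1,\dots,g_{t-1}$, the two means of $g_t$ differ by at most
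$$\Delta_t=\frac{c_t(x)+c_t(x')}n.$$
This bound does not depend on the history, and $\sum_t\Delta_t^2\le8/n^2$. The order-$a$ divergence between the two transcripts is thus at most $\sum_ta\Delta_t^2/(2\sigma^2)\le4a/(n\sigma)^2$. ∎

### 4.2 Training Error Bound

**Lemma 8 (Training Error of `StableBoost`).** *Suppose that all but an $\eta\le\alpha\tau/256$ fraction of $S$ satisfies $yu(x)\ge\tau$, where $\|u\|\le1$. Then the expected fraction of $S$ with $yw_T(x)\le\frac12$ is at most $57\alpha/256$.*

*Proof.* Apply Lemma 6 with $P$ uniform on $S$. By our choice of $T$,
$$\Lambda:=TA_p\lambda^p=A_p(K/\tau)^pT^{1-p}\le\alpha/256.$$
By (1), $\mathbb E\,\omega(\nu_t(x))\le\Lambda/T$ for every $x\in B_E$. We bound the terms of Lemma 6 in expectation.

**Few examples retire.** If $a_T(x)=0$, then $\sum_t\omega(\nu_t(x))\ge1$. By Markov's inequality, this has probability at most $\Lambda$.

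**Each round makes progress.** The centroid $z_t$ is independent of $\nu_t$. Hence
$$\mathbb E|\nu_t(z_t)|\ge\frac{\lambda\,\mathbb E\|z_t\|}K=\frac{\mathbb E\|z_t\|}{\tau T}.$$

**Wrong signs cost little.** If $g_t$ and $\nu_t(z_t)$ have different signs, then $|\nu_t(z_t)|\le|g_t-\nu_t(z_t)|$. So in every case,
$$h_t(z_t)\ge|\nu_t(z_t)|-2|g_t-\nu_t(z_t)|.$$
Clipping a number $s$ to $[-1,1]$ changes it by at most $\omega(s)$. Therefore $\mathbb E|g_t-\nu_t(z_t)|\le\sigma+\Lambda/T$.

Each summand in Lemma 6 thus has expectation at most $2\sigma+3\Lambda/T$. The total is at most $25\Lambda+16\eta/\tau+16T\sigma\le57\alpha/256$. ∎

### 4.3 Strong Halfspace Learner

We allow an adversary to inspect the clean sample and replace any $\eta n$ examples with arbitrary labeled points of $B_E$. The adversary does not see the learner's coins. Privacy refers to the sample that the learner receives.

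**Theorem 9 (Private Learning in Subspaces of $L_p$).** *Let $1<p\le2$ and $\tau,\alpha,\varepsilon\in(0,1]$, and suppose $E$ embeds into $L_p$ with distortion $K$. With $n=O_p\big((K/(\alpha\tau))^q/\varepsilon\big)$ examples, Algorithm 1 is a proper $(\varepsilon^2/2)$-zCDP $(\tau,\alpha)$-learner that tolerates corruption at rate $\eta\le\alpha\tau/256$. There is also a proper $\varepsilon$-DP learner with the same sample complexity and noise tolerance.*

*Proof.* Take $n=\lceil CT/(\alpha\varepsilon)\rceil$ for a large absolute constant $C$. This has the stated order, and Lemma 7 gives privacy.

The output lies in the class $H=\{\sum_t\pm\nu_t\}$, which has at most $2^T$ members and is independent of the clean sample. Count ties as errors, and let $\widehat{\mathrm{err}}$ denote error on the clean sample. By Lemma 8,
$$\mathbb E\,\widehat{\mathrm{err}}(w_T)\le57\alpha/256+\eta\le58\alpha/256.$$

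Consider a fixed $w$ with $\mathrm{err}_D(w)\ge\alpha/4$. A Chernoff bound shows that $\widehat{\mathrm{err}}(w)<\mathrm{err}_D(w)/2$ with probability at most $e^{-\alpha n/32}$. Since $T\ge1/\alpha$, we have $2^Te^{-\alpha n/32}\le\alpha/4$. So, except with probability $\alpha/4$,
$$\mathrm{err}_D(w)\le2\,\widehat{\mathrm{err}}(w)+\alpha/4\qquad\text{for all }w\in H.$$
Any rule that selects from $H$ with $\mathbb E\,\widehat{\mathrm{err}}\le\alpha/4$ therefore has expected error at most $\alpha$. Algorithm 1 is such a rule.

For pure privacy, draw $H$ and select from it with the exponential mechanism (McSherry and Talwar, 2007), scoring by training error. Its expected training error exceeds the minimum over $H$ by $O(T/(\varepsilon n))$, which is at most $6\alpha/256$ for large $C$. The minimum is no more than the training error of Algorithm 1. Hence $\mathbb E\,\widehat{\mathrm{err}}\le\alpha/4$ again. ∎

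**Optimality.** Let $m=\lfloor\tau^{-q}\rfloor$. By Hölder's inequality, $m$ standard basis vectors of $\ell_p^d$ satisfy the hypothesis of Lemma 5. So for $d\ge m$ and $\alpha=1/4$, even improper learners need $\Omega(\tau^{-q}/\varepsilon)$ examples.

## 5 Privacy ⟹ Embedding

We now turn a learner into an embedding, in three steps.

1. **Mask the signal.** Given a distribution $M$ on the unit ball, we add stable noise built from $M$ to the examples. A functional can then detect a signal $v$ only if its value at $v$ is comparable to its $L_r(M)$ norm.
2. **Forget the signal.** By privacy, a single distribution over functionals detects every $v$ with noticeable probability.
3. **Remove $M$.** A separation argument produces one random functional that works for all $M$. This is the embedding.

Stable sums and separation arguments are standard tools in the factorization theory of Rosenthal (1973) and Maurey (1974). Our contribution is to show that a private learner supplies the inequality those tools need.

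### 5.1 Masking Noise

Fix $1<r<p\le2$, and suppose $E$ has type $p$ with constant $C_E$. For a finitely supported distribution $M$ on $B_E$, write
$$\|w\|_M=\big(\mathbb E_{x\sim M}|w(x)|^r\big)^{1/r}.$$

**Lemma 10 (Masking Noise).** *For all $b,\gamma\in(0,1)$ there is an $s>0$, depending only on $b,\gamma,p,r,C_E$, with the following property. For every $M$ there is a random vector $N$ with $\|N\|\le b$ such that*
$$\Pr[f(yv+N)=y]\le\frac12+\frac\gamma4+\frac1s\sum_{j=1}^k\frac{|w_j(v)|}{\|w_j\|_M}.$$
*This holds for every $v\in E$ and every hypothesis $f$ of width $k$ whose linear parts satisfy $\|w_j\|_M>0$. The label $y$ is uniform and independent of $N$.*

*Proof.* Let $M$ put mass $M_i$ on $x_i$. Set $Z_i=M_i^{1/r}\theta_ix_i$ for independent $r$-stable variables $\theta_i$, and let $Z=\sum_iZ_i$. Then $w(Z)\sim\|w\|_M\,\theta$ for every $w\in E^*$.

*The noise has small norm.* We have $\Pr[\|Z_i\|>t]\le a_rM_it^{-r}$. So some summand has norm above $t$ with probability at most $a_rt^{-r}$. Integrating the same tail bound gives
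$$\mathbb E\big[\|Z_i\|^p\,\mathbf 1_{\|Z_i\|\le t}\big]\le\frac{p\,a_r}{p-r}M_it^{p-r}.$$
The truncated summands are independent and symmetric, so the type inequality applies to their sum. By Markov's inequality,
$$\Pr[\|Z\|>t]\le a_r\Big(1+\frac{p\,C_E^p}{p-r}\Big)t^{-r}.$$
Choose $s$ so that this bound is at most $\gamma/4$ at $t=b/s$. Let $N=sZ$ if $\|sZ\|\le b$, and let $N=0$ otherwise.

*The noise hides the signal.* Replacing $N$ by $sZ$ changes the accuracy by at most $\gamma/4$. Moreover,
$$\Pr[f(yv+sZ)=y]\le\frac12+\frac12\Pr[f(v+sZ)\ne f(-v+sZ)].$$
The last event requires one of the halfspaces to separate the two points. For the $j$th halfspace, this places $w_j(sZ)$ in a fixed interval of length $2|w_j(v)|$. The density of $w_j(sZ)$ is at most $1/(s\|w_j\|_M)$, so a union bound completes the proof. ∎

### 5.2 Extracting the Embedding

**Theorem 11 (Private Learner ⟹ Embedding).** *Let $1<r<p\le2$, $\tau\in(0,1)$, and $\gamma\in(0,\frac12)$. Suppose $E$ has type $p$ with constant $C_E$, and has a private $(\tau,\frac12-\gamma)$-learner of width $k$ for which the quantity $\beta$ of Lemma 4 is positive. Then*
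$$c_r(E)\le C\,k\,\beta^{-1/r},$$
*where $C$ depends only on $\tau,\gamma,p,r,C_E$.*

*Proof.* We may assume that the linear parts of the output are nonzero, since the combining function can ignore a halfspace. Let $b=(1-\tau)/2$, take $s$ from Lemma 10, and set
$$\kappa=\frac{s\gamma\beta^{1/r}}{4k}.$$
Let $\mathcal W$ be the set of laws of bounded random functionals $W\in E^*$ that satisfy
$$\mathbb E|W(v)|^r\ge\kappa^r\quad\text{for every unit vector }v.$$
Let $V$ be a finite $\frac12$-net of the unit sphere of $E$ that contains a basis.

**Claim.** *For every distribution $M$ with support $V$, some $W\in\mathcal W$ has $\mathbb E_{x\sim M}\mathbb E|W(x)|^r=1$.*

*Proof of the claim.* Since $V$ spans $E$, the function $\|\cdot\|_M$ is a norm on $E^*$. Let $Q$ be as in Lemma 4. Draw a hypothesis from $Q$, choose $j\in[k]$ uniformly, and put $W=w_j/\|w_j\|_M$. Then $W$ is bounded, and the stated equality holds. It remains to show that $W\in\mathcal W$.

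Fix a unit vector $v$. Let $D_v$ be the law of $\big((1-b)yv+N,\ y\big)$, with $N$ from Lemma 10. These examples lie in $B_E$. A norm-one functional with $u(v)=1$ gives them margin at least $1-2b=\tau$.

The learner therefore has expected accuracy at least $\frac12+\gamma$ on $D_v$. Since accuracy is at most $1$, it attains accuracy $\frac12+\frac\gamma2$ with probability at least $\gamma$. By Lemma 10, every such output lies in
$$G_v=\Big\{\frac1k\sum_j\frac{|w_j(v)|}{\|w_j\|_M}\ge\frac{s\gamma}{4k}\Big\}.$$
By averaging, some fixed sample leads to $G_v$ with probability at least $\gamma$. Lemma 4 gives $Q(G_v)\ge\beta$. By Jensen's inequality, $\mathbb E|W(v)|^r\ge\beta\,(s\gamma/4k)^r=\kappa^r$. This proves the claim.

The family $\mathcal W$ is nonempty and closed under mixtures. So the set of vectors $\big(\mathbb E|W(x)|^r\big)_{x\in V}$, for $W\in\mathcal W$, is convex. Suppose that it misses the open convex set $(-\infty,3)^V$. A separating hyperplane must have a nonnegative normal vector, which we rescale to a distribution $M_0$ on $V$. Then
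$$\mathbb E_{x\sim M_0}\mathbb E|W(x)|^r\ge3\qquad\text{for all }W\in\mathcal W.$$
Apply the claim to the even mixture of $M_0$ and the uniform distribution on $V$. It gives a $W$ for which the left side is at most $2$, a contradiction.

Hence some $W\in\mathcal W$ has $\mathbb E|W(x)|^r<3$ for all $x\in V$. Consider the linear map $x\mapsto W(x)$ from $E$ into $L_r$. Its operator norm $L$ satisfies $L\le3+L/2$, because $V$ is a $\frac12$-net. Thus
$$\kappa\|x\|\le\|W(x)\|_{L_r}\le6\|x\|,$$
and $c_r(E)\le6/\kappa$. ∎

### 5.3 Proof of the Characterization

*Proof of Theorem 1.* Theorem 9 shows that (1) implies (2). Pure privacy implies zCDP, so (2) implies (3). Clearly (3) implies (4).

Assume (4), with sample size $n$ and $\gamma=\frac12-\alpha$. If $X$ had no nontrivial type, Pisier's theorem and Lemma 5 would give $n\ge2\gamma m$ for every $m$. So $X$ has some type $p\in(1,2]$, and all of its subspaces inherit the same constant.

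Fix $r\in(1,p)$. By Theorem 11, every finite-dimensional subspace $E$ satisfies
$$c_r(E)\le Ck\big(\gamma^{-2}e^{2\rho n^2}\big)^{1/r}.$$
This bound does not depend on $E$. The local-to-global theorem now gives (1), with exponent $r$. ∎

## 6 Application: Norms That Do Not Embed

### 6.1 Tight Bounds for $\ell_p$ with $p>2$

**Theorem 12 (Proper Learning in $\ell_p^d$).** *Fix $2<p<\infty$, $\tau\in(0,1)$, and $\alpha\in(0,\frac12)$. For $d\ge2$ and $0<\delta\le\frac12$, the optimal sample complexity of a proper $(\tau,\alpha)$-learner for $\ell_p^d$ is as follows.*

| $1$-DP | $1$-zCDP | $(1,\delta)$-DP |
|---|---|---|
| $\Theta(\log d)$ | $\Theta(\sqrt{\log d})$ | $\Theta(\min\{\log d,\log(1/\delta)\})$ |

*Proof of the lower bounds.* The space $\ell_p$ has type $2$, so Theorem 11 applies with $r=3/2$. Let $J$ embed $\ell_p^d$ into $L_r$ with distortion $K$. The inequalities of Khintchine and Minkowski give the classical estimate
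$$d^{1/p}\ge\Big(\mathbb E\Big\|\sum_j\chi_jJe_j\Big\|_r^r\Big)^{1/r}\ge\frac1{\sqrt2}\Big(\sum_j\|Je_j\|_r^2\Big)^{1/2}\ge\frac{\sqrt{d/2}}K.$$
So $c_r(\ell_p^d)\ge d^{1/2-1/p}/\sqrt2$, and Theorem 11 forces $\beta=O(d^{-r(1/2-1/p)})$.

Substituting the values of $\beta$ from Lemma 4, with $\gamma=\frac12-\alpha$, gives the first two bounds. For the third, there are two cases. If $n\delta\ge\gamma e^{-n}/2$, then $n=\Omega(\log(1/\delta))$. Otherwise $\beta\ge\gamma e^{-n}/2$, and $n=\Omega(\log d)$. ∎

We prove the matching upper bounds in Appendix A, using a second instance of Lemma 6.

### 6.2 An Obstruction for Approximate Privacy

Approximate privacy escapes Theorem 1 in $\ell_p$ because it can cheaply identify a few important coordinates. It cannot cheaply locate a Gaussian signal. This leads to the following necessary condition, a version of the Gaussian average property of Casazza and Nielsen (1997). We prove it in Appendix B.

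**Theorem 13 (Approximate Privacy ⟹ Small Gaussian Averages).** *Let $E,p,r,\tau,\gamma$ be as in Theorem 11. Suppose $E$ has a proper $(1,\delta)$-DP $(\tau,\frac12-\gamma)$-learner on $n$ examples, with $\delta\le\gamma/(4n)$. No condition on $\beta$ is required. Let $G$ be a centered Gaussian vector in $E$, and let $M$ be a finitely supported distribution on $B_E$ with*
$$\big(\mathbb E\,w(G)^2\big)^{1/2}\le\|w\|_M\qquad\text{for all }w\in E^*.$$
*Then $\mathbb E\|G\|\le Cn$, where $C$ depends only on $\tau,\gamma,p,r,C_E$.*

**Corollary 14 (Schatten Norms).** *Fix $1<p<2$, $\tau\in(0,1)$, and $\gamma\in(0,\frac12)$. For $d\times d$ matrices under the Schatten $p$-norm, every proper $(1,\gamma/(4n))$-DP $(\tau,\frac12-\gamma)$-learner needs $n=\Omega(d^{1/p-1/2})$ examples.*

*Proof.* These spaces have type $p$ with a constant independent of $d$ (Tomczak-Jaegermann, 1974). Let $M$ be the law of $\chi\chi'^{\top}/d$ for independent uniform sign vectors $\chi,\chi'$. Two applications of Khintchine's inequality give $\|w\|_M\ge\|w\|_F/(2d)$.

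So we may take $G$ to be a standard Gaussian matrix divided by $2d$. With high probability, a constant fraction of the singular values of a standard Gaussian matrix are $\Omega(\sqrt d)$. Hence $\mathbb E\|G\|=\Omega(d^{1/p-1/2})$. ∎

This norm embeds into $L_2$ with distortion $d^{1/p-1/2}$. So the sample complexity of proper private learning can grow polynomially with the distortion, as it does here, or only logarithmically, as in Theorem 12.

## References

- A. Andoni. High frequency moments via max-stability. *ICASSP*, 2017.
- A. Andoni, J. Błasiok, A. Filtser. Communication complexity of inner product in symmetric normed spaces. *ITCS*, 2023.
- A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. *STOC*, 2015.
- Y. Ashlagi, R. Livni, S. Moran, T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.
- R. Bassily, M. Mohri, A. T. Suresh. Differentially private learning with margin guarantees. *NeurIPS*, 2022.
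- A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of private learners. *ITCS*, 2013.
- J. Bretagnolle, D. Dacunha-Castelle, J.-L. Krivine. Lois stables et espaces $L^p$. *Ann. Inst. H. Poincaré B*, 1966.
- M. Bun, M. L. Carmosino, J. Sorrell. Efficient, noise-tolerant, and private learning via boosting. *COLT*, 2020.
- M. Bun, W. Fang. Privately learning decision lists and a differentially private Winnow. arXiv:2602.07370, 2026.
- M. Bun, K. Nissim, U. Stemmer. Simultaneous private learning of multiple concepts. *ITCS*, 2016.
- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
- P. G. Casazza, N. J. Nielsen. A Gaussian average property of Banach spaces. *Illinois J. Math.*, 1997.
- C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
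- V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.
- B. Ghazi, R. Kumar, P. Manurangsi, T. Nguyen. Robust and private learning of halfspaces. *AISTATS*, 2021.
- R. Impagliazzo. Hard-core distributions for somewhat hard problems. *FOCS*, 1995.
- P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 2006.
- J. Lindenstrauss, A. Pełczyński. Absolutely summing operators in $\mathcal L_p$-spaces and their applications. *Studia Math.*, 1968.
- B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11, 1974.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- S. Mendelson, G. Schechtman. The shattering dimension of sets of linear functionals. *Ann. Probab.*, 2004.
- H. L. Nguyen, J. Ullman, L. Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. *ALT*, 2020.
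- G. Pisier. Sur les espaces de Banach qui ne contiennent pas uniformément de $\ell^1_n$. *C. R. Acad. Sci. Paris*, 1973.
- H. P. Rosenthal. On subspaces of $L^p$. *Ann. of Math.*, 1973.
- G. Samorodnitsky, M. Taqqu. *Stable Non-Gaussian Random Processes.* Chapman & Hall, 1994.
- R. Servedio. Smooth boosting and learning with malicious noise. *JMLR*, 2003.
- N. Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$. *Studia Math.*, 1974.
- E. Wang, Y. Zhu, Y.-X. Wang. Adapting to linear separable subsets with large-margin in differentially private learning. arXiv:2505.24737, 2025.

## Appendix A: Upper Bounds for $\ell_p$ with $p>2$

We complete the proof of Theorem 12. The learner rescales the coordinates at random, privately finds the few that matter, and then selects a hypothesis supported on them. The exponential rescaling is borrowed from Andoni (2017).

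Set
$$\alpha'=\frac\alpha5,\qquad T=\Big\lceil\frac{8\,\Gamma(1-2/p)}{\tau^2\alpha'}\Big\rceil,\qquad\lambda=\frac1{\tau T},\qquad B=\frac{T(4/\tau)^p}{\alpha'},\qquad\kappa=\frac{\alpha'}{BT}.$$
None of these depends on $d$. For $t\in[T]$ and $j\in[d]$, draw independent standard exponential variables $\xi_{t,j}$, and define the *features* $f_{t,j}(x)=\lambda\,\xi_{t,j}^{-1/p}x_j$. Fix a distribution $D$ with margin $\tau$.

**Claim 15 (A Short Signed Sum Is Accurate).** *There is a signed sum $w$ of at most $T$ distinct features, depending on $D$ and $\xi$, with $\mathbb E_\xi\,D[yw(x)\le\frac12]\le\alpha'$.*

*Proof.* Run the schema (2) with $P=D$ and no retirement. If $z_t=0$, let $h_t=0$. Otherwise write $z=z_t$, choose $j$ to minimize $\xi_{t,j}/|z_j|^p$, and let $h_t=\operatorname{sgn}(z_j)f_{t,j}$.

Given the past, these ratios are independent exponential variables with rates $|z_j|^p$. So $j$ is chosen with probability $|z_j|^p/\|z\|_p^p$. The minimum equals $\xi/\|z\|_p^p$ for a standard exponential variable $\xi$ that is independent of $j$. Hence
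$$h_t(x)=\lambda\,\xi^{-1/p}\,\|z\|_p\,\frac{x_j}{z_j}.$$
It follows that $\mathbb E\,h_t(z)=\lambda\,\Gamma(1-\frac1p)\|z\|_p\ge\|z\|_p/(\tau T)$. For $\|x\|_p\le1$, Hölder's inequality gives
$$\mathbb E\,h_t(x)^2=\lambda^2\,\Gamma(1-\tfrac2p)\,\frac{\sum_j|z_j|^{p-2}x_j^2}{\|z\|_p^{p-2}}\le\lambda^2\,\Gamma(1-\tfrac2p).$$
Lemma 6 now bounds the expected margin error by $8T\lambda^2\,\Gamma(1-\frac2p)\le\alpha'$. ∎

Call a feature $f$ *large* at $x$ if $|f(x)|>1/(4T)$. Each example votes for a uniformly random feature that is large at it, or for a dummy symbol if there is none. Let $\pi$ be the distribution of a vote under $D$. Call $f$ *heavy* if $\pi(f)\ge\kappa$.

**Claim 16 (Heavy Features Suffice).** *Let $w'$ be obtained from $w$ by deleting all features that are not heavy. Then $\mathbb E_\xi\,D[yw'(x)\le0]\le3\alpha'$.*

*Proof.* The feature $f_{t,j}$ is large at $x$ with probability at most $(4/\tau)^p|x_j|^p$. Call $x$ *crowded* if more than $B$ features are large at it. By Markov's inequality, the crowded points have expected mass at most $\alpha'$.

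If $f$ is not heavy, the uncrowded points at which it is large have mass at most $B\pi(f)\le\alpha'/T$. So outside the crowded points and a further set of mass $\alpha'$, no deleted feature is large. At all remaining points, $|w(x)-w'(x)|\le\frac14$. Now apply Claim 15. ∎

**The learner.** Split both the sample and the privacy budget in half.

On the first half, privately compute a histogram of the votes. We need every entry of $\pi$ to within $\kappa/4$, with probability at least $1-\alpha'$. By the Dvoretzky–Kiefer–Wolfowitz inequality, a constant number of examples controls the sampling error. There are $Td+1$ bins, so the noise is small enough with the following sample sizes.

- $O(\log d)$ examples suffice under pure DP, using Laplace noise.
- $O(\sqrt{\log d})$ examples suffice under zCDP, using Gaussian noise.
- $O(\log(1/\delta))$ examples suffice under approximate DP, using the thresholded histogram of Bun, Nissim, and Stemmer (2016). With probability $1-\alpha'/2$, all of its counts have error $O(\log(n/(\alpha'\delta)))$.

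Keep the features whose estimated frequency is at least $\kappa/2$. When the histogram is accurate, this list contains every heavy feature and has at most $4/\kappa$ members.

On the second half, run the exponential mechanism over all combinations of listed features with coefficients in $\{-1,0,1\}$. When the histogram is accurate, there are at most $3^{4/\kappa}$ candidates, and $w'$ is one of them. A constant number of examples then gives expected error within $\alpha'$ of the best candidate. The output is linear, and its total expected error is at most $5\alpha'=\alpha$. ∎

## Appendix B: Gaussian Signals under Approximate Privacy

We prove Theorem 13 by combining masking noise with a fingerprinting argument in the style of Dwork et al. (2015).

**Lemma 17 (Fingerprinting).** *Let $\zeta,g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^m$, and let $b\in(0,1]$. Suppose a $(1,\delta)$-DP algorithm maps $(\zeta+bg_i)_{i\le n}$ to a vector $\hat\zeta$ with $\|\hat\zeta\|_2\le1$. Then for every $U>0$,*
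$$\Pr\big[|\langle\hat\zeta,\zeta\rangle|\ge2U/b\big]\le n\delta+5n/U.$$

*Proof.* The Gaussian vector $Y=b\zeta-\sum_ig_i$ is uncorrelated with each input $\zeta+bg_i$. It is therefore independent of $\hat\zeta$, and
$$\Pr[|\langle\hat\zeta,Y\rangle|\ge U]\le\frac{\sqrt{b^2+n}}U\le\frac{2n}U.$$

Replacing the $i$th input by zero makes the output independent of $g_i$. So privacy gives $\mathbb E\min\{|\langle\hat\zeta,g_i\rangle|,U\}\le e+\delta U$. Applying Markov's inequality to the sum of these truncated variables,
$$\Pr\Big[\sum_i|\langle\hat\zeta,g_i\rangle|\ge U\Big]\le\frac{3n}U+n\delta.$$
The lemma follows, since $b\zeta=Y+\sum_ig_i$. ∎

*Proof of Theorem 13.* Write $G=L\zeta$, where $\zeta$ is a standard Gaussian vector in $\mathbb R^m$, and put $R=\mathbb E\|G\|$. By hypothesis, $\|L^*w\|_2\le\|w\|_M\le\|w\|$. So $L$ has operator norm at most $1$, and Gaussian concentration gives
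$$\Pr\big[\,\big|\|G\|-R\big|>t\,\big]\le2e^{-t^2/2}.$$

Let $b=(1-\tau)/8$, and take $s$ and $N$ from Lemma 10. We may assume that $R/n$ is large enough that $2(n+1)e^{-b^2R^2/2}\le\gamma/4$, since otherwise there is nothing to prove.

**The hard distributions.** Call $\zeta$ *typical* if $\big|\|L\zeta\|-R\big|\le bR$. For a fresh standard Gaussian vector $g$, let $\bar g=g$ if $\|Lg\|\le2R$, and let $\bar g=0$ otherwise. Let $D_\zeta$ be the law of $(x,y)$, where $y$ is uniform and
$$x=y\,\frac{1-4b}R\,L(\zeta+b\bar g)+N.$$
For typical $\zeta$, we have $\|x\|\le(1-4b)(1+3b)+b\le1$. A norming functional of $L\zeta$ has margin at least $(1-4b)(1-3b)-b\ge\tau$.

**Accuracy reveals the signal.** For $w\in E^*$, put $\hat\zeta=L^*w/\|w\|_M$, which has Euclidean norm at most $1$. If $\|w\|_M=0$, put $\hat\zeta=0$. In that case $w\circ L=0$, so $w$ has accuracy exactly $\frac12$.

Otherwise, apply Lemma 10 conditioned on $\bar g$, and use $\mathbb E|w(L\bar g)|\le\|w\|_M$. In both cases, the accuracy of $w$ on $D_\zeta$ is at most
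$$\frac12+\frac\gamma4+\frac{|\langle\hat\zeta,\zeta\rangle|+1}{sR}.$$
For typical $\zeta$, the learner attains accuracy $\frac12+\frac\gamma2$ with probability at least $\gamma$. Whenever it does,
$$|\langle\hat\zeta,\zeta\rangle|\ge\frac{s\gamma R}4-1.\tag{3}$$

**Privacy hides the signal.** Given the inputs $\zeta+bg_i$, form examples by the formula above, with $g_i$ in place of $\bar g$ and with fresh $y_i$ and $N_i$. Replace any point outside $B_E$ by zero, run the learner, and return $\hat\zeta$. Each input affects only one example, so this algorithm is $(1,\delta)$-DP.

Except with probability $\gamma/4$, the vector $\zeta$ is typical and $g_i=\bar g_i$ for every $i$. On that event, the examples coincide with a sample from $D_\zeta$. So (3) holds with probability at least $3\gamma/4$.

On the other hand, Lemma 17 with $U=20n/\gamma$ shows that $|\langle\hat\zeta,\zeta\rangle|\ge40n/(\gamma b)$ with probability at most $\gamma/2$. Therefore
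$$\frac{s\gamma R}4-1<\frac{40n}{\gamma b},$$
which gives $R\le Cn$. ∎
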